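# The Exact Range of the Nilpotent-Ideal Criterion for Koopman Bilinear Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katayama and Susuki proved that a control-affine system with a finite-dimensional Lie algebra has a Koopman bilinear embedding if some element $Z$ of a nilpotent ideal has a Koopman linear embedding of finite algebraic multiplicity. We determine how far the algebraic hypothesis on $Z$ can be weakened. Fix a finite-dimensional real Lie algebra $\mathfrak g$ and $Z\in\mathfrak g$, and consider all smooth actions of $\mathfrak g$, not necessarily faithful or complete, in which $Z$ has such a linear embedding. We prove that they all have bilinear embeddings if and only if two conditions hold: $\operatorname{ad}_Z$ has purely imaginary spectrum, and $Z$ is not a rotation in any quotient of $\mathfrak g$ isomorphic to $\mathfrak{sl}_2(\mathbb R)$ or to the planar motion algebra $\mathfrak e(2)$. For every pair violating either condition, we construct a real-analytic counterexample. The converse rests on a dynamical consequence of finite algebraic multiplicity: up to time reversal, a connected state space is an open part of the basin of an equilibrium or a quasiperiodic torus.

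**Index Terms:** Koopman operator, bilinearization, Lie algebra, counterexample, invariant torus

## I. Introduction

Koopman methods describe a nonlinear system through the linear evolution of functions of its state. For a control-affine system
$$
\dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in M, \tag{1}
$$
the natural finite-dimensional model is bilinear [2], [3]. One seeks an embedding $z=\Psi(x)$ such that
$$
\dot z=A_0z+\sum_{j=1}^m u_jA_jz. \tag{2}
$$

Katayama and Susuki [1] showed that this requires $\mathfrak Y=\operatorname{Lie}(X_0,\dots,X_m)$ to be finite-dimensional. Their Theorem 2 gives a partial converse. If $\dim\mathfrak Y<\infty$, an embedding exists whenever some $Z\in\mathfrak Y$ satisfies both of the following:

- **(A)** $Z$ lies in a nilpotent ideal of $\mathfrak Y$.
- **(B)** $(M,Z)$ has a Koopman linear embedding of finite algebraic multiplicity.

Thus information about one vector field, together with the structure constants of $\mathfrak Y$, suffices to lift the whole system. They ask for a condition covering more general Lie algebras. The purpose of this paper is to find the limit of such extensions when (B) is retained.

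Other known criteria use more than the structure constants and one vector field. Katayama, Mauroy and Susuki [4, Theorem 5], globalizing [5, Theorem 7.8], assume a common equilibrium, a stable nonresonant drift, and an isomorphism between $\mathfrak Y$ and the algebra of linear parts. Belabbas [6] characterizes polynomial, state-inclusive lifts of polynomial systems by local finiteness of every element of $\mathfrak Y$. Deka [7] gives bracket conditions for local equivalence to a controllable linear system. For autonomous systems, Kvalheim and Arathoon [8] characterize the embeddable flows that have a compact state space or a compact attractor. Here we assume neither an attractor nor a global flow.

Our contributions are as follows.

1. We identify two conditions, (S) and (Q), on a pair $(\mathfrak g,Z)$. For every pair violating either one, we construct an analytic action satisfying (B) that has no bilinear embedding (Theorem 1).
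2. We show that on a connected manifold, (B) forces a globally attracting equilibrium or quasiperiodic torus, after completing the flow and possibly reversing time (Proposition 1).
3. We prove that (S) and (Q) can replace (A) (Theorem 2). The counterexamples therefore account for all obstructions.
4. On a connected manifold, even this optimal criterion covers no system satisfying the Lie algebra rank condition everywhere, apart from constant vector fields on open subsets of tori (Corollary 2). This answers a question in [1, Remark 4] negatively.

Section II fixes notation. Section III states the results and constructs the counterexamples. Section IV discusses examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Koopman embeddings

Manifolds are smooth and without boundary, and state spaces have dimension $n\ge1$. Vector fields are smooth and may be incomplete. We write $L_X$ for the Lie derivative on $C^\infty(M;\mathbb C)$, with $L_{[X,Y]}=[L_X,L_Y]$.

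A *Koopman linear embedding* $(\Psi,A)$ of $(M,Z)$ is a smooth embedding $\Psi:M\to\mathbb C^N$, with linearly independent components, such that $L_Z\Psi=A\Psi$. A *Koopman bilinear embedding* of (1) is a single $\Psi$ that serves for all of $X_0,\dots,X_m$, and hence for all of $\mathfrak Y$. It exists exactly when some finite-dimensional $\mathfrak Y$-invariant space of functions contains the components of an embedding.

For fixed $Z$, put
$$
\mathcal R_\lambda=\bigcup_{k\ge1}\operatorname{Ker}(L_Z-\lambda)^k,\qquad
\mathcal R^c=\bigoplus_{\operatorname{Re}\lambda=c}\mathcal R_\lambda,\qquad
\mathcal R=\bigoplus_{\lambda\in\mathbb C}\mathcal R_\lambda .
$$
Following [1], $(\Psi,A)$ has *finite algebraic multiplicity* if $\dim\mathcal R_\lambda<\infty$ for all $\lambda\in\sigma(A)$.

Each $f\in\mathcal R$ lies in a finite-dimensional $L_Z$-invariant space, so $e^{tL_Z}f$ is defined for all real $t$, even if $Z$ is incomplete. We also have $\mathcal R_\lambda\mathcal R_\mu\subseteq\mathcal R_{\lambda+\mu}$ and $\overline{\mathcal R_\lambda}=\mathcal R_{\bar\lambda}$.

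### B. Lie algebras and their actions

Throughout, $\mathfrak g$ is a finite-dimensional real Lie algebra. We use the theorems of Lie, Engel, Levi, Ado and Poincaré–Birkhoff–Witt (PBW) in their standard forms.

An *action* of $\mathfrak g$ on $M$ is a Lie algebra homomorphism $\rho:\mathfrak g\to\mathfrak X(M)$. The images of a set of generators define a system (1) with $\mathfrak Y=\rho(\mathfrak g)$. We abbreviate $L_{\rho(Y)}$ to $L_Y$.

Let $Y\in\mathfrak g\otimes\mathbb C$ be a generalized eigenvector of $\operatorname{ad}_Z$ with eigenvalue $\alpha$. As in [1, Lemma 4],
$$
(L_Z-\lambda-\alpha)^kL_Y=\sum_{j=0}^k\binom kj L_{(\operatorname{ad}_Z-\alpha)^jY}(L_Z-\lambda)^{k-j}.
$$
Consequently,
$$
L_Y\mathcal R_\lambda\subseteq\mathcal R_{\lambda+\alpha}. \tag{3}
$$

The planar motion algebra is $\mathfrak e(2)=\mathbb R\ltimes\mathbb C$, with bracket
$$
[(a,\zeta),(a',\zeta')]=\bigl(0,\ i(a\zeta'-a'\zeta)\bigr).
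$$
An element of $\mathfrak e(2)$ or $\mathfrak{sl}_2(\mathbb R)$ is a *rotation* if its adjoint has eigenvalues $0,\pm i\omega$ with $\omega$ real and nonzero.

## III. Main results: the optimal replacement for the nilpotent ideal

### A. Problem statement

**Definition 1.** A pair $(\mathfrak g,Z)$ with $Z\in\mathfrak g$ is *bilinearizing* if every action $\rho$ for which $\rho(Z)$ satisfies (B) has a Koopman bilinear embedding.

Since (A) passes to quotients, [1, Theorem 2] says that pairs satisfying (A) are bilinearizing. Theorems 1 and 2 below show that **a pair is bilinearizing if and only if it satisfies both of the following conditions:**

- **(S)** Every eigenvalue of $\operatorname{ad}_Z$ on $\mathfrak g$ has zero real part.
- **(Q)** No surjective homomorphism from $\mathfrak g$ onto $\mathfrak e(2)$ or $\mathfrak{sl}_2(\mathbb R)$ maps $Z$ to a rotation.

Condition (A) implies both, because it makes $\operatorname{ad}_Z$ nilpotent.

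### B. A necessary condition via counterexamples

**Theorem 1.** *Suppose that $(\mathfrak g,Z)$ violates (S) or (Q). Then $\mathfrak g$ has a real-analytic action $\rho$ on a torus or a Euclidean space such that $\rho(Z)$ satisfies (B), but no finite-dimensional $\mathfrak g$-invariant space of smooth functions contains the components of an immersion. If (Q) fails, or if $\mathfrak g$ is solvable, all the vector fields can be chosen complete.*

*Proof.* An action of a quotient is an action of $\mathfrak g$, so we may pass to quotients. In each case below, (B) follows from Lemma 5 in Appendix C.

*Case 1: $Z$ is a rotation in $\mathfrak e(2)$.* Write $Z=(\omega,\zeta_0)$. The automorphism $(a,\zeta)\mapsto(a,\zeta-a\zeta_0/\omega)$ reduces us to $\zeta_0=0$. On $\mathbb T^2$, define
$$
\rho(a,\zeta)=a(\partial_{\theta_1}+\sqrt2\,\partial_{\theta_2})+\operatorname{Re}(\zeta e^{i\theta_1})\,\partial_{\theta_2}.
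$$
This is an action, and $\rho(Z)$ generates an irrational linear flow. By Lemma 6 applied to $\cos\theta_1\,\partial_{\theta_2}$, every function in a finite-dimensional invariant space is independent of $\theta_2$.

*Case 2: $Z$ is a rotation in $\mathfrak{sl}_2(\mathbb R)$.* Realize this algebra on the circle as the span of $\partial_\theta$, $\cos\theta\,\partial_\theta$ and $\sin\theta\,\partial_\theta$. After a conjugation, $\rho(Z)=\omega\partial_\theta$. A finite-dimensional invariant space is spanned by finitely many functions $e^{ij\theta}$. Since
$$
e^{\pm i\theta}\partial_\theta e^{ij\theta}=ij\,e^{i(j\pm1)\theta},
$$
only $j=0$ can occur.

Now suppose that (S) fails. Replace $\mathfrak g$ by a quotient of least dimension in which it still fails. Let $\mathfrak g^c$ be the real spectral subspace of $\operatorname{ad}_Z$ for the eigenvalues with real part $c$. Then $[\mathfrak g^c,\mathfrak g^d]\subseteq\mathfrak g^{c+d}$ and $Z\in\mathfrak g^0$.

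*Case 3: $\mathfrak g$ is not semisimple.* Take a minimal nonzero abelian ideal $V$. Condition (S) holds in $\mathfrak g/V$, so $\mathfrak g^c\subseteq V$ for all $c\ne0$. Each such $\mathfrak g^c$ is therefore an ideal. It follows that $V=\mathfrak g^\kappa$ for a single $\kappa\neq0$, and that $\mathfrak g=\mathfrak g^0\ltimes V$.

Let $M=V^*\times\mathbb C$, with points $(\xi,w)$. For $v\in V$ and $H\in\mathfrak g^0$, put
$$
\ell_v(\xi)=\xi(v),\qquad \tau(H)=\frac{\operatorname{tr}(\operatorname{ad}_H|_V)}{\dim V}.
$$
Define real vector fields by their effect on the coordinates:
$$
L_H\ell_v=\ell_{[H,v]},\qquad L_Hw=\tau(H)w,\qquad L_v\ell_{v'}=0,\qquad L_vw=i\ell_vw.
$$
We have $[L_H,L_v]=L_{[H,v]}$ and $[L_v,L_{v'}]=0$ on these coordinates. Also $[L_H,L_{H'}]=L_{[H,H']}$, because $\tau$ vanishes on commutators. So this is an action. Its fields are complete, since $\xi$ evolves linearly and the equation for $w$ is linear in $w$.

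The field $\rho(Z)$ is linear, and all its eigenvalues have real part $\kappa$. On $\{w\ne0\}$ we have $\rho(v)=\ell_v(\xi)\,\partial_{\arg w}$. By Lemma 6, functions in a finite-dimensional invariant space are independent of $\arg w$.

*Case 4: $\mathfrak g$ is semisimple.* By minimality it is simple. Put
$$
\mathfrak n=\bigoplus_{c<0}\mathfrak g^c,\qquad \mathfrak p=\bigoplus_{c\ge0}\mathfrak g^c .
$$
Since $\operatorname{tr}\operatorname{ad}_Z=0$, we have $\mathfrak n\ne0$. Let $G$ be a connected Lie group with algebra $\mathfrak g$, and let $P$ be the normalizer of $\mathfrak p$ in $G$. This closed subgroup has Lie algebra $\mathfrak p$, because $Z\in\mathfrak p$ acts invertibly on $\mathfrak g/\mathfrak p$. The flows of $\exp(-tY)$ define an action of $\mathfrak g$ on $G/P$.

The map $\jmath:\mathfrak n\to G/P$, $\jmath(\xi)=\exp(\xi)P$, is a local diffeomorphism at $0$ and satisfies
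$$
\jmath(e^{t\operatorname{ad}_Z}\xi)=\exp(tZ)\jmath(\xi).
$$
Since $e^{t\operatorname{ad}_Z}\xi\to0$ as $t\to\infty$, it is a local diffeomorphism everywhere. Pull the action back to $M=\mathfrak n$. Then $\rho(Z)$ is the linear field $-\operatorname{ad}_Z|_{\mathfrak n}$, whose eigenvalues have positive real parts. At $0$, the fields $\rho(\mathfrak p)$ vanish and the fields $\rho(\mathfrak n)$ span the tangent space.

Let $\mathcal F$ be a finite-dimensional invariant space, and let $\delta\in\mathcal F^*$ be evaluation at $0$. Then $\mathfrak p\delta=0$. By PBW, the submodule $W$ generated by $\delta$ is spanned by $\delta$ and the vectors $Y_1\cdots Y_r\delta$ with $r\geq1$ and $Y_j\in\mathfrak n$. On the span of the latter vectors, all eigenvalues of $Z$ have negative real parts. But $\operatorname{tr}(Z|_W)=0$, since $\mathfrak g=[\mathfrak g,\mathfrak g]$. Hence $\mathfrak n\delta=0$, so $df(0)=0$ for all $f\in\mathcal F$. ∎

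Case 4 uses an infinitesimal form of the classical fact that proper parabolic subgroups are not observable in the sense of [11].

**Remark 1.** The counterexamples become faithful after adding one central generator. Choose a faithful representation $\pi$ of $\mathfrak g$ on $\mathbb R^d$ with a trivial summand. Then
$$
(Y,s)\longmapsto\rho(Y)+(sy-\pi(Y)y)\cdot\partial_y
$$
is a faithful action of $\mathfrak g\oplus\mathbb R$ on $M\times\mathbb R^d$. For $|c|$ large and $c$ of suitable sign, $(Z,c)$ satisfies (B) by Lemma 5. A bilinear embedding would restrict to one on $M\times\{0\}$, so none exists.

Condition (A) is preserved both by quotients and by the passage from $(\mathfrak g,Z)$ to $(\mathfrak g\oplus\mathbb R,(Z,c))$. Any condition on pairs that has either property, and that can replace (A) in [1, Theorem 2], must therefore imply (S) and (Q).

### C. Dynamical interpretation of finite algebraic multiplicity

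To exclude further counterexamples, we need to describe the vector fields satisfying (B). A torus of dimension zero is a point.

**Proposition 1.** *Let $\mathfrak g$ act on a connected manifold $M$, and suppose that $\rho(Z)$ satisfies (B). After possibly replacing $Z$ by $-Z$, the action extends to a connected manifold $\widehat M$, containing $M$ as an open subset, with the following properties.*

1. *$Z$ generates a complete flow $\Phi^t$ on $\widehat M$. There is an invariant embedded torus $\mathcal T\cong\mathbb T^k$ that meets $M$. On it, $Z=\omega\cdot\partial_\theta$ with rationally independent frequencies.*
2. *For some $\gamma>0$, every $x\in\widehat M$ satisfies $\operatorname{dist}(\Phi^tx,\mathcal T)=O(e^{-\gamma t})$ as $t\to\infty$, in any Riemannian metric.*
3. *There is a linear extension map $f\mapsto\hat f$ from $\mathcal R$ to $C^\infty(\widehat M;\mathbb C)$ commuting with $L_Y$ for all $Y\in\mathfrak g$.*
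4. *Let $f\in\mathcal R^c$, and let $K\geq0$ satisfy $(K+1)\gamma>-c$. If $\hat f$ has zero $K$-jet at every point of $\mathcal T$, then $f=0$.*
5. *If (S) holds, every field of the action is tangent to $\mathcal T$.*

*Proof.* See Appendix A. ∎

### D. A matching sufficient condition

**Theorem 2.** *Suppose that $(\mathfrak g,Z)$ satisfies (S) and (Q). Let $\mathfrak g$ act on $M$, and let $(\Psi,A)$ be a Koopman linear embedding of $\rho(Z)$ of finite algebraic multiplicity. Then the components of $\Psi$ lie in a finite-dimensional $\mathfrak g$-invariant space. In particular, the action has a Koopman bilinear embedding.*

*Proof.* See Appendix B. ∎

Under (A), each $\mathcal R_\lambda$ is invariant by (3). Under (S), repeated differentiation may instead move a function along the vertical line through $\lambda$, and $\mathcal R^{\operatorname{Re}\lambda}$ may be infinite-dimensional. The proof shows that (Q) limits this movement. When $Z$ has an equilibrium, the difficulty does not arise.

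**Corollary 1.** *Restrict Definition 1 to actions on connected manifolds in which $\rho(Z)$ has an equilibrium. Then (S) alone is necessary and sufficient.*

*Proof.* Cases 3 and 4 of Theorem 1 give necessity. For sufficiency, Properties 1 and 2 of Proposition 1 show that $\mathcal T$ is a point. By Property 4, each $\mathcal R^c$ is then finite-dimensional. It is $\mathfrak g$-invariant by (S) and (3), and finitely many of these spaces together contain the components of $\Psi$. ∎

**Corollary 2.** *Let $M$ be connected, and suppose that $\mathfrak Y$ is finite-dimensional and spans every tangent space. If some $Z\in\mathfrak Y$ satisfies (B) and $(\mathfrak Y,Z)$ is bilinearizing, then $M$ is diffeomorphic to an open subset of $\mathbb T^n$ on which all the $X_j$ are constant vector fields.*

*Proof.* Theorem 1 gives (S) and (Q). Property 5, applied at a point of $M\cap\mathcal T$, gives $k=n$. Hence $\widehat M=\mathcal T$, and Lemma 2 in Appendix B applies. ∎

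**Remark 2.** In [1, Remark 4] it is asked whether Deka's conditions [7], which imply the existence of a nonzero nilpotent ideal, also imply (B) for an element of such an ideal. Those conditions include full rank on a neighborhood of an equilibrium of $X_0$. If this neighborhood is connected and $X_0\not\equiv0$ on it, Corollary 2 shows that no element of any nilpotent ideal satisfies (B).

## IV. Examples and discussion

Table I gives a small instance of each case of Theorem 1. In every row, $Z=X_0$ satisfies (B), $\dim\mathfrak Y\le3$, and there is no Koopman bilinear embedding.

**Table I. The four types of counterexample.**

| Case | $M$ | System | $\mathfrak Y$ | Violated condition |
|---|---|---|---|---|
| 1 | $\mathbb T^2$ | $\dot\theta_1=1,\ \dot\theta_2=\sqrt2+u\cos\theta_1$ | $\mathfrak e(2)$ | (Q) |
| 2 | $\mathbb T^1$ | $\dot\theta=1+u\cos\theta$ | $\mathfrak{sl}_2(\mathbb R)$ | (Q) |
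| 3 | $\mathbb R\times\mathbb C$ | $\dot\xi=-\xi,\ \dot w=-w+iu\xi w$ | $\mathfrak{aff}(\mathbb R)$ | (S) |
| 4 | $\mathbb R$ | $\dot x=-x+u(1+x^2)$ | $\mathfrak{sl}_2(\mathbb R)$ | (S) |

The third row shows that "nilpotent" in (A) cannot be replaced by "solvable", even for complete quadratic vector fields.

For a system covered by Theorem 2 but not by [1, Theorem 2], take $M=\mathbb T^1\times\mathbb R^2$ and
$$
\dot\theta=1,\qquad \dot x=-x,\qquad \dot y=-y+u_1x\cos\theta+u_2y .
$$
Here $\mathfrak Y$ is spanned by $X_0$, $X_2$ and the plane
$$
V=\operatorname{span}\{x\cos\theta\,\partial_y,\ x\sin\theta\,\partial_y\}.
$$
It is the algebra of planar similarities: $X_0$ rotates $V$ and $X_2$ dilates it. Its only nonzero nilpotent ideal is $V$. Every element of $V$ has the first integral $x$, and so fails (B) by Step 1 of Appendix A.

On the other hand, $X_0$ satisfies (B) by Lemma 5, and $\operatorname{ad}_{X_0}$ has eigenvalues $0,0,\pm i$. Every nonzero ideal contains $V$, so all proper quotients are abelian and (Q) holds. Theorem 2 therefore applies to every system with this Lie algebra in which $X_0$ satisfies (B). For the system above, $(e^{i\theta},x,y,xe^{i\theta},xe^{-i\theta})$ is an embedding.

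In this example $\operatorname{Lie}(X_0,X_1)\cong\mathfrak e(2)$, with $X_0$ a rotation. Thus the bilinearizing property does not pass to subalgebras. The motion algebras $\mathfrak e(d)$ give another instance. For $d\ge3$, $\mathfrak e(d)$ is perfect with compact Levi factor, and every element of $\mathfrak e(d)\oplus\mathbb R$ satisfies (S) and (Q). For $d=2$, every element with nonzero rotational part violates (Q).

## V. Conclusion

We have determined all pairs $(\mathfrak g,Z)$ for which a finite-multiplicity linear embedding of $Z$ guarantees a bilinear embedding of every smooth action. The class is strictly larger than the one given by nilpotent ideals, and its complement is exhausted by four types of counterexample. Corollary 2 shows that a criterion covering general accessible systems must use information of a different kind. We have not determined the corresponding class for complete vector fields when $\mathfrak g$ is not solvable, since Case 4 uses incomplete fields.

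## Appendix A. Proof of Proposition 1

Write $L=L_Z$, and let $(\Psi,A)$ be the embedding in (B). After a linear change of coordinates, each component of $\Psi$ lies in some $\mathcal R_\lambda$.

**Step 1: $\mathcal R_0$ consists of constants.** Let $f\in\mathcal R_0$. For a component $\psi\in\mathcal R_\lambda$, the functions $f^j\psi$ all lie in the finite-dimensional space $\mathcal R_\lambda$. Hence $p(f)\Psi=0$ for some nonzero polynomial $p$. Since $\Psi$ vanishes at no more than one point, $p(f)=0$ everywhere. Connectedness makes $f$ constant.

Steps 2–4 use only $\mathcal R_0=\mathbb C$. They therefore apply to **every** Koopman linear embedding of $(M,Z)$, which will matter in Step 5.

**Step 2: the torus.** If $0\ne\psi\in\mathcal R_{i\beta}$ with $\beta$ real, then $|\psi|^2$ is a nonzero constant. Also $\psi'\bar\psi$ is constant for all $\psi'\in\mathcal R_{i\beta}$. Thus $\mathcal R_{i\beta}$ is spanned by one eigenfunction of modulus one.

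Split $\Psi=(\Psi_s,\Psi_c,\Psi_u)$ according to whether the eigenvalues have negative, zero or positive real part. We may assume that $A_c=\operatorname{diag}(i\beta_j)$ and that the components $\psi_j$ of $\Psi_c$ have modulus one. For each integer relation $\sum m_j\beta_j=0$, the function $\prod\psi_j^{m_j}$ is constant. By Kronecker's theorem, $\Psi_c(M)$ lies in a single orbit closure $\mathcal T$ of $e^{tA_c}$.

This is a torus, of dimension $k$ say, with a linear flow in which every half-orbit is dense. We regard it as a subset of $\mathbb C^N$ with zero $s$- and $u$-components. If $\Psi_c$ is absent, $\mathcal T=\{0\}$.

**Step 3: no orbit escapes in both directions.** Let $S$ be the closure of $\Psi(M)$. We claim that each $z\in\Psi(M)$ satisfies at least one of
$$
\begin{aligned}
&z_u=0\ \text{ and }\ e^{tA}z\in S\ \text{ for all }t\ge0,\\
&z_s=0\ \text{ and }\ e^{tA}z\in S\ \text{ for all }t\le0.
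\end{aligned}\tag{4}
$$
Suppose that both fail. Put $b=+\infty$ if $z_u\ne0$, and otherwise choose $b>0$ with $e^{bA}z\notin S$. Choose $a\in[-\infty,0)$ in the same way for negative time.

Take a small compact neighborhood $D$ of $z$ with the following properties. At a finite endpoint $t\in\{a,b\}$, the set $e^{tA}D$ misses $S$. Toward an infinite endpoint, $e^{tA}D$ leaves every compact set. Let $\eta\ge0$ be smooth and supported in $D$, with $\eta(z)>0$, and put
$$
h_j(w)=\int_a^b t^j\,\eta(e^{-tA}w)\,dt,\qquad j=0,1.
$$
Locally in $w$, only a bounded interval of $t$ contributes, so these functions are smooth. Differentiate along $\dot w=Aw$ and integrate by parts. The boundary terms vanish for $w\in S$, so
$$
L(h_0\circ\Psi)=0,\qquad L(h_1\circ\Psi)=h_0\circ\Psi .
$$
Since $h_0(z)>0$, the function $h_1\circ\Psi$ is a nonconstant element of $\mathcal R_0$. This contradiction proves (4).

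**Step 4: one of $\Psi_s,\Psi_u$ is absent.** By (4), the open sets $\{\Psi_s\ne0\}$ and $\{\Psi_u\ne0\}$ are disjoint. Let $M_0$ be the complement of their union.

If $M_0$ were empty, one of these sets would be $M$, say the first. Choose a positive definite quadratic form $q$ and $\gamma>0$ with $\dot q\le-2\gamma q$ along $\dot w_s=A_sw_s$. The unique time $\tau(x)$ at which $q(e^{\tau A_s}\Psi_s(x))=1$ is smooth and satisfies $L\tau=-1$. This contradicts $\mathcal R_0=\mathbb C$.

Hence $M_0\ne\emptyset$. Applying (4) at a point of $\Psi(M_0)$ gives $\mathcal T\subseteq S$. An embedded submanifold is open in its closure, so $\Psi(M_0)=\Psi(M)\cap\mathcal T$ is open in $\mathcal T$. Thus $M_0$ is a closed $k$-dimensional submanifold of $M$.

If $k=n$, then $M_0=M$. If $k<n$, the open sets $\{d\Psi_s\ne0\}$ and $\{d\Psi_u\ne0\}$ cover $M$, because $d\Psi_c$ has rank at most $k$. In the first set, the points with $\Psi_s\ne0$ are dense, so $\Psi_u$ vanishes throughout it. Symmetrically, $\Psi_s$ vanishes throughout the second. The sets are therefore disjoint, and one of them is $M$.

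In all cases $\Psi_u\equiv0$ or $\Psi_s\equiv0$. Together with (4) and $\mathcal T\subseteq S$, this gives
$$
e^{tA}S\subseteq S\quad\text{either for all }t\ge0\text{ or for all }t\le0. \tag{5}
$$

**Step 5: orbits that leave $\Psi(M)$ return consistently.** Suppose that $\Psi(y)=e^{tA}\Psi(x)$ with $x,y\in M$. We claim:

- (a) $e^{tA}$ maps a neighborhood of $\Psi(x)$ in $\Psi(M)$ diffeomorphically onto a neighborhood of $\Psi(y)$ in $\Psi(M)$.
- (b) $f(y)=(e^{tL}f)(x)$ for every $f\in\mathcal R$.

For (a), replace $(x,y,t)$ by $(y,x,-t)$ if necessary, so that $e^{tA}S\subseteq S$. Since $\Psi(M)$ is open in $S$, a neighborhood of $\Psi(x)$ is mapped into $\Psi(M)$. The inverse function theorem gives (a).

For (b), append components to $\Psi$ to obtain a Koopman linear embedding $(\Psi',A')$ whose span contains $f$. It suffices to show that $\Psi'(y)=e^{tA'}\Psi'(x)$. This assertion is also symmetric under $(x,y,t)\mapsto(y,x,-t)$. By (5) for $\Psi'$, we may therefore assume that $\Psi'(y_j)\to e^{tA'}\Psi'(x)$ for some sequence $y_j\in M$. The first $N$ components give $\Psi(y_j)\to\Psi(y)$. Hence $y_j\to y$, which proves (b).

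**Step 6: completion and attraction.** Reverse time if needed so that $\Psi_u$ is absent. Set
$$
\widehat M=\bigcup_{t\in\mathbb R}e^{tA}\Psi(M).
$$
By (a), there is a smooth structure in which each $e^{tA}\Psi$ is a diffeomorphism from $M$ onto an open set. The inclusion into $\mathbb C^N$ is an injective immersion, so $\widehat M$ is Hausdorff. The local flow of $Z$ shows that rational times suffice to cover $\widehat M$, and that $\Phi^t=e^{tA}|_{\widehat M}$ is a smooth flow. As a continuous image of $\mathbb R\times M$, the manifold $\widehat M$ is connected.

Identify $M$ with $\Psi(M)$. The translates of the open set $\Psi(M_0)\subseteq\mathcal T$ cover $\mathcal T$, so $\mathcal T$ is an embedded torus in $\widehat M$. This proves Property 1.

Every point of $\widehat M$ has the form $(w_s,w_c)$ with $w_c\in\mathcal T$. The function $q(w_s)$, with $q$ as in Step 4, vanishes exactly on $\mathcal T$. Choose a compact neighborhood $U$ of $\mathcal T$ in $\widehat M$ and $\varepsilon>0$ such that $q>\varepsilon$ on $\partial U$.

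Each trajectory enters $\{q<\varepsilon\}$ and never meets $\partial U$ afterward. So it eventually stays in the interior of $U$, or eventually stays outside $U$. Both alternatives are open conditions on the initial point. By connectedness, the first always holds. An injective immersion is bi-Lipschitz on compact sets, so for large $t$,
$$
\operatorname{dist}(\Phi^tw,\mathcal T)\le C|e^{tA_s}w_s|=O(e^{-\gamma t}).
$$
This proves Property 2.

**Step 7: extension.** We extend along the flow, as is done for eigenfunctions in [10]. For $f\in\mathcal R$ and $x\in M$, put
$$
\hat f(\Phi^tx)=(e^{tL}f)(x).
$$
This is well defined by (b), and it is smooth. Moreover $\hat f\circ\Phi^t=\widehat{e^{tL}f}$, and $\widehat\Psi$ is the inclusion into $\mathbb C^N$.

On $\Phi^t(M)$, define $\widehat Y=\Phi^t_*\rho(e^{t\operatorname{ad}_Z}Y)$. Exponentiating $LL_Yf=L_{[Z,Y]}f+L_YLf$ on finite-dimensional spaces gives
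$$
(L_{\widehat Y}\hat f)(\Phi^tx)
=(L_{e^{t\operatorname{ad}_Z}Y}\,e^{tL}f)(x)
=(e^{tL}L_Yf)(x)
=\widehat{L_Yf}(\Phi^tx).
$$
Applied to the components of $\Psi$, this shows that the definitions of $\widehat Y$ agree on overlaps. The map $Y\mapsto\widehat Y$ preserves brackets, since $e^{t\operatorname{ad}_Z}$ is an automorphism. This extends the action and proves Property 3.

**Step 8: jets and tangency.** We use the decay argument behind uniqueness theorems for Koopman eigenfunctions [9]. For $f\in\mathcal R^c$ and $x\in\widehat M$, the function
$$
g(t)=e^{-ct}\hat f(\Phi^tx)
$$
has the form in Lemma 4. Under the hypothesis of Property 4, $|\hat f|\le C\operatorname{dist}(\cdot,\mathcal T)^{K+1}$ near $\mathcal T$. Then $g(t)\to0$ as $t\to\infty$, so $f=0$. This proves Property 4.

For any $f\in\mathcal R^c$ with $c<0$ and any $x\in\mathcal T$, we have $g(t)\to0$ as $t\to-\infty$. So $\hat f$ vanishes on $\mathcal T$. Under (S), each $\mathcal R^c$ is $\mathfrak g$-invariant by (3). Hence $L_{\widehat Y}\widehat\Psi_s=0$ on $\mathcal T$. Since $\widehat\Psi$ is an immersion and $\widehat\Psi_c$ takes values in $\mathcal T$, this says that $\widehat Y$ is tangent to $\mathcal T$. ∎

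## Appendix B. Proof of Theorem 2

Write $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_*$, where $\operatorname{ad}_Z$ is nilpotent on $\mathfrak g_0$ and invertible on $\mathfrak g_*$. Then $\mathfrak g_0$ is a subalgebra containing $Z$, and $[\mathfrak g_0,\mathfrak g_*]\subseteq\mathfrak g_*$. The subalgebra $\mathfrak a$ generated by $\mathfrak g_*$ is therefore an ideal, and
$$
\mathfrak g=\mathfrak g_0+\mathfrak a,\qquad \mathfrak a\subseteq[\mathfrak g,\mathfrak g].
$$
By (3), $\mathfrak g_0$ preserves every $\mathcal R_\lambda$. It remains to control $\mathfrak a$. We begin with two consequences of (Q).

**Lemma 1.** *Assume (Q). Let $\Lambda$ be a bounded set of real-linear maps $\mathfrak a\to\mathbb C$. Suppose that its members vanish on $[[\mathfrak g,\mathfrak g],\mathfrak a]$, and that it is invariant under $\mu\mapsto\mu\circ e^{\operatorname{ad}_X}$ for every $X\in\mathfrak g$. Then $\Lambda\subseteq\{0\}$.*

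*Proof.* Suppose that the complex span of $\Lambda$ is nonzero. On this span, the operators $\mu\mapsto\mu\circ\operatorname{ad}_X$ commute and generate bounded one-parameter groups. They have a common eigenvector $\mu\ne0$, and its eigenvalues are purely imaginary:
$$
\mu([X,Y])=i\chi(X)\mu(Y),\qquad X\in\mathfrak g,\ Y\in\mathfrak a. \tag{6}
$$
Here $\chi:\mathfrak g\to\mathbb R$ is linear and vanishes on $[\mathfrak g,\mathfrak g]$, and $\mu$ vanishes on $[\mathfrak a,\mathfrak a]$.

If $\chi(Z)=0$, then $\mu$ vanishes on $[Z,\mathfrak g_*]=\mathfrak g_*$, and hence on $\mathfrak a$. So $\chi(Z)\ne0$. Iterating (6) with $X=Z$ shows that $\mu$ vanishes on $\mathfrak g_0\cap\mathfrak a$. The map
$$
X+Y\longmapsto(\chi(X),\mu(Y))\in\mathfrak e(2),\qquad X\in\mathfrak g_0,\ Y\in\mathfrak a,
$$
is therefore well defined, and (6) makes it a homomorphism. It sends $Z$ to a rotation. It is onto, because $\mu(\mathfrak a)$ is nonzero and invariant under multiplication by $i$. This contradicts (Q). ∎

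**Lemma 2.** *Let $\mathfrak g\subseteq\mathfrak X(\mathbb T^k)$ be finite-dimensional and contain $Z=\omega\cdot\partial_\theta$, with rationally independent frequencies. If (Q) holds, then $\mathfrak g$ consists of constant vector fields.*

*Proof.* Bracketing with a constant field is skew-symmetric for the $L^2$ inner product. Thus $\operatorname{ad}_Z$ is semisimple with imaginary spectrum, and $\mathfrak g_0$ is the centralizer of $Z$. Since the orbits of $Z$ are dense, $\mathfrak g_0$ consists of constant fields. In particular it is abelian, and $[\mathfrak g,\mathfrak g]=\mathfrak a$.

If $\mathfrak g$ is not solvable, it has a simple quotient. By Levi's theorem this quotient is isomorphic to a subalgebra of $\mathfrak g$, so it is $\mathfrak{sl}_2(\mathbb R)$ by Lemma 7. The image of $Z$ is semisimple with imaginary spectrum, so it is zero or a rotation. If it is zero, then $\mathfrak g_*$ maps to zero and the abelian algebra $\mathfrak g_0$ maps onto $\mathfrak{sl}_2(\mathbb R)$, which is impossible. A rotation is excluded by (Q). Hence $\mathfrak g$ is solvable.

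Let $\Lambda$ consist of the real-linear maps $\mathfrak a\to\mathbb C$ that vanish on $[\mathfrak a,\mathfrak a]$ and have norm at most one with respect to the $L^2$ norm. On these maps, $\mathfrak a$ acts trivially and $\mathfrak g_0$ generates isometries. Lemma 1 gives $\Lambda=\{0\}$, so $\mathfrak a=[\mathfrak a,\mathfrak a]$. Solvability forces $\mathfrak a=0$, and thus $\mathfrak g=\mathfrak g_0$. ∎

We now assume the hypotheses of Theorem 2.

We may suppose that $M$ is connected. Indeed, each component of $M$ supports a nonzero element of the finite-dimensional space
$$
\mathcal E=\bigoplus_{\lambda\in\sigma(A)}\mathcal R_\lambda ,
$$
so there are finitely many components. Each inherits (B). The invariant spaces obtained on the components can be extended by zero and added.

Apply Proposition 1, noting that time reversal does not affect (S) or (Q). All the fields are tangent to $\mathcal T$. Their restrictions form a quotient of $\mathfrak g$, which inherits (Q) and is abelian by Lemma 2. Therefore
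$$
\text{every field in }[\mathfrak g,\mathfrak g]\text{ vanishes on }\mathcal T. \tag{7}
$$
In particular, for each $p\in\mathcal T$, the algebra $\mathfrak a$ acts on the space $J_p^K$ of $K$-jets at $p$ of complex functions on $\widehat M$. Fix a Levi decomposition $\mathfrak a=\mathfrak s\ltimes\mathfrak r$, with radical $\mathfrak r$.

**Lemma 3.** *Every element of $\mathfrak r$ acts nilpotently on $J_p^K$, for all $p\in\mathcal T$ and $K\ge0$.*

*Proof.* Let $E_p$ be the complexified cotangent space of $\widehat M$ at $p$, viewed as an $\mathfrak a$-module. For each composition factor $W$ of $E_p$, put
$$
\mu_W(Y)=\frac{\operatorname{tr}(Y|_W)}{\dim W}.
$$
Let $\Lambda_p$ be the finite set of these maps, and let $\Lambda=\bigcup_{p\in\mathcal T}\Lambda_p$. The number $|\mu_W(Y)|$ is at most the spectral radius of the linearization of $\widehat Y$ at $p$. Since $\mathcal T$ is compact, $\Lambda$ is bounded.

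For $X\in\mathfrak g$ and any $t$, the flow $\varphi^t$ of $\widehat X$ is defined near the compact invariant set $\mathcal T$. It pulls the field of $Y$ back to the field of $e^{t\operatorname{ad}_X}Y$. Consequently,
$$
\Lambda_{\varphi^t(p)}=\Lambda_p\circ e^{t\operatorname{ad}_X},
$$
so $\Lambda$ is invariant. If $X\in[\mathfrak g,\mathfrak g]$, then $\varphi^t(p)=p$ by (7). For $\mu\in\Lambda_p$, the curve $\mu\circ e^{t\operatorname{ad}_X}$ then stays in a finite set, so $\mu\circ\operatorname{ad}_X=0$. Lemma 1 now gives $\Lambda=\{0\}$.

The radical acts by scalars on every finite-dimensional irreducible complex module [12, Proposition 9.17]. So $\mathfrak r$ acts as zero on each $W$, and nilpotently on $E_p$. Finally, $J_p^K$ has an invariant filtration whose quotients are the symmetric powers of $E_p$ of degrees $0,\dots,K$. ∎

Choose $K\geq0$ with $(K+1)\gamma>-\operatorname{Re}\lambda$ for all $\lambda\in\sigma(A)$, and put $d=\dim J_p^K$. Let $\mathcal U$ be the complex universal enveloping algebra of $\mathfrak a$. Let $\mathcal I\subseteq\mathcal U$ be the ideal of elements that annihilate $J_p^K$ for every $p\in\mathcal T$.

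This ideal has finite codimension. By PBW, $\mathcal U$ is spanned by products $Y_1\cdots Y_jD$ with $Y_i\in\mathfrak r$ and $D$ in the enveloping algebra of $\mathfrak s$. By Lemma 3 and Engel's theorem, the products with $j\ge d$ lie in $\mathcal I$. The semisimple algebra $\mathfrak s$ has only finitely many isomorphism classes of complex modules of dimension $d$, so their common annihilator has finite codimension. Thus, modulo $\mathcal I$, the factor $D$ can also be taken from a finite-dimensional space.

Let $D\in\mathcal I$ and $f\in\mathcal R_\lambda$ with $\lambda\in\sigma(A)$. By (S) and (3), $Df\in\mathcal R^{\operatorname{Re}\lambda}$. Its extension $D\hat f$ has zero $K$-jet along $\mathcal T$, so $Df=0$ by Property 4. Hence $\mathcal I\mathcal E=0$, and
$$
\mathcal F=\mathcal U\mathcal E
$$
is finite-dimensional.

This space contains the components of $\Psi$ and is invariant under $\mathfrak a$. It is also invariant under $\mathfrak g_0$, which preserves $\mathcal E$ and normalizes $\mathfrak a$. Since $\mathfrak g=\mathfrak g_0+\mathfrak a$, the theorem follows. ∎

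## Appendix C. Auxiliary lemmas

**Lemma 4.** *Let $g(t)=\sum_j p_j(t)e^{i\beta_jt}$ be a finite sum with polynomials $p_j$ and distinct real $\beta_j$. If $g(t)\to0$ as $t\to+\infty$, or as $t\to-\infty$, then $g\equiv0$.*

*Proof.* Otherwise let $r$ be the largest degree that occurs, and let $c_j$ be the coefficient of $t^r$ in $p_j$. Then $\sum c_je^{i\beta_jt}\to0$, although its mean square is $\sum|c_j|^2>0$. ∎

**Lemma 5.** *On $\mathbb T^k\times\mathbb R^\ell$, let $Z=\omega\cdot\partial_\theta+(Bx)\cdot\partial_x$. Suppose that the frequencies are rationally independent, and that $\sigma(B)$ lies in the open left half-plane or in the open right half-plane. Then $Z$ satisfies (B).*

*Proof.* The functions $e^{i\theta_j}$ and $x_j$ give a linear embedding. We show that every $\mathcal R_\lambda$ is finite-dimensional.

After time reversal, assume that $\|e^{tB}\|\le Ce^{-\gamma t}$ for $t\geq0$, with $\gamma>0$. Choose $K\geq0$ with $(K+1)\gamma>-\operatorname{Re}\lambda$. Taylor truncation in $x$ at degree $K$ commutes with $L_Z$, so the remainder of any $f\in\mathcal R_\lambda$ also lies in $\mathcal R_\lambda$. Along a trajectory, $e^{-\lambda t}$ times this remainder is a polynomial in $t$ that tends to zero. Thus $f$ is a polynomial in $x$ of degree at most $K$.

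Its Fourier coefficient of index $m\in\mathbb Z^k$ can be nonzero only if $\lambda-im\cdot\omega$ is an eigenvalue of $(Bx)\cdot\partial_x$ on these polynomials. This leaves finitely many $m$. ∎

**Lemma 6.** *Let $Y=b(\xi)\partial_\phi$ on a product manifold $\Sigma\times\mathbb T^1$, where every level set of $b$ is nowhere dense. Every function in a finite-dimensional $L_Y$-invariant space is independent of $\phi$.*

*Proof.* Such a function satisfies $p(L_Y)f=0$ for some nonzero polynomial $p$. Its Fourier coefficients satisfy $p(imb(\xi))f_m(\xi)=0$. For $m\ne0$, the first factor is nonzero on a dense set, so $f_m=0$. ∎

**Lemma 7.** *A finite-dimensional simple real Lie algebra of vector fields on a torus is isomorphic to $\mathfrak{sl}_2(\mathbb R)$.*

*Proof.* Every other simple real Lie algebra contains $\mathfrak{su}(2)$. This is standard in the compact case. In the noncompact case, take a Cartan decomposition $\mathfrak k\oplus\mathfrak m$. The compact algebra $\mathfrak k$ acts faithfully and irreducibly on $\mathfrak m$ by skew-symmetric maps [13, Chapter VIII]. If $\mathfrak k$ is abelian, then $\dim\mathfrak m\le2$ and $\dim\mathfrak k\le1$, which gives $\mathfrak{sl}_2(\mathbb R)$. Otherwise $\mathfrak k$ contains $\mathfrak{su}(2)$.

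It remains to see that $\mathfrak{su}(2)$ can only act trivially on $\mathbb T^k$. This is a classical fact [14], and we recall a proof. By the Lie–Palais theorem [15], a finite-dimensional Lie algebra of complete fields integrates to an action of its simply connected group. So $SU(2)$ acts on $\mathbb T^k$, and it acts on $\mathbb R^k$ commuting with the deck translations.

The average $F(x)=\int_{SU(2)}g\cdot x\,dg$ is constant on orbits, and $F(x)-x$ is periodic. Hence $F$ induces a map of degree one on $\mathbb T^k$, so $dF$ is invertible on a nonempty open set. The fields of the action vanish on that set. They are Killing fields for an invariant metric on the connected torus, so they vanish everywhere. ∎

## References

[1] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438, 2026.

[2] D. Goswami and D. A. Paley, "Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach," *IEEE Trans. Autom. Control*, vol. 67, 2022.

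[3] D. Bruder, X. Fu, and R. Vasudevan, "Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[4] N. Katayama, A. Mauroy, and Y. Susuki, "Global linearization of parameterized nonlinear systems with stable equilibrium point using the Koopman operator," arXiv:2604.04711, 2026.

[5] D. L. Elliott, *Bilinear Control Systems: Matrices in Action*. Springer, 2009.

[6] M. A. Belabbas, "Rigidity for Lie algebras of locally finite derivations," arXiv:2608.12567, 2026.

[7] S. A. Deka, "Differential geometric conditions for Koopman linearizability of control-affine systems," arXiv:2606.13577, 2026.

[8] M. D. Kvalheim and P. Arathoon, "Linearizability of flows by embeddings," arXiv:2305.18288.

[9] M. D. Kvalheim and S. Revzen, "Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits," *Physica D*, vol. 425, 2021.

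[10] Y. Lan and I. Mezić, "Linearization in the large of nonlinear systems and Koopman operator spectrum," *Physica D*, vol. 242, 2013.

[11] A. Białynicki-Birula, G. Hochschild, and G. D. Mostow, "Extensions of representations of algebraic linear groups," *Amer. J. Math.*, vol. 85, 1963.

[12] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

[13] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[14] P. E. Conner and F. Raymond, "Actions of compact Lie groups on aspherical manifolds," in *Topology of Manifolds*. Markham, 1970.

[15] R. S. Palais, "A global formulation of the Lie theory of transformation groups," *Mem. Amer. Math. Soc.*, no. 22, 1957.
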